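\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\dep}{\operatorname{dep}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\title{Tree geometry and relaxation order in polynomial optimization with tensor network structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study state-lifting moment-SOS (sums of squares) hierarchies for minimizing, over a box, a polynomial given by a tensor network on a binary tree with $n\ge2$ nodes. We assume that ranks, local dimensions and local degrees are bounded, and that the states are written in well-conditioned coordinates, which an affine change of the states always achieves. We determine the worst-case relative error at order $k$, for every tree and every $k$ above a constant, up to factors polylogarithmic in $nk$. It is $\min\{1,k^{-2}\sum_v\min(k,W_v)\}$, where $W_v$ is the total length of the paths from the node $v$ to the leaves below it. For large $k$ this is the moment of inertia of the tree, the sum of the squared depths of its leaves, divided by $k^2$. The lower bound uses two-dimensional states, four variables per node and local degree four. In any class containing these networks, a fixed small error requires order about $n$ on a tensor train and about $\sqrt n$ on a balanced tree. No tree improves on $\sqrt n$ by more than logarithms, and every network can be rebalanced to attain it, at the price of roughly squaring the ranks.
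\end{abstract}

\section{Introduction}

The \emph{moment-SOS hierarchy} \cite{Las01} bounds the minimum of a polynomial by semidefinite programs indexed by a relaxation order $k$. Its sparse version \cite{Waki,Las06} applies when the variables interact in small groups. Balada Gaggioli, Henrion and Korda \cite{BHK25,BHK26} observed that a dense polynomial can be given such a structure if it is evaluated through low-dimensional intermediate quantities, called states. For chains of maps, and for tensor trains \cite{Ose} in particular, they introduced the \emph{state-lifting} chordal and push-forward hierarchies and proved that both converge.

At a fixed order, these relaxations have size linear in the number $n$ of stages. The cost of a given accuracy therefore depends on how $k$ must grow with $n$, which \cite{BHK26} leaves open. That paper also proposes to pass from chains to trees, and predicts that the geometry of the network will then enter the complexity together with the ranks. We confirm this prediction for tree tensor networks, and we identify the geometric quantity involved.

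Let $\T$ be a rooted tree with $n$ nodes, each with at most two children. For a node $v$, let $W_v$ be the total length, counted in nodes, of the paths from $v$ down to the leaves. Put
\begin{equation}\label{eq:Lambda}
\Lambda_k(\T)=\frac1{k^2}\sum_{v\in\T}\min(k,W_v),\qquad J=\lceil\log_2(nk)\rceil .
\end{equation}
Consider the networks on $\T$ whose state dimensions, local dimensions, local degrees and conditioning are bounded by constants $r\ge2$, $q\ge4$, $d\ge4$ and $\kappa\ge3$. Let $\mathcal E_k(\T)$ be the largest error of the relaxation of order $k$ on these networks, relative to the range of the objective on the box. We prove that, for $n\ge2$ and $k\ge k_0$,
\begin{equation}\label{eq:main}
C^{-1}\min\{1,\,J^{-6}\Lambda_k(\T)\}\ \le\ \mathcal E_k(\T)\ \le\ C\min\{1,\,J^{5}\Lambda_k(\T)\},
\end{equation}
where $C$ and $k_0$ depend only on $r,q,d,\kappa$. For large $k$, the quantity $k^2\Lambda_k(\T)$ is within a factor two of the \emph{moment of inertia}
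\[
I(\T)=\sum_{\text{leaves }u}\dep(u)^2 .
\]
This is of order $n\log^2n$ for a complete binary tree, $n^2$ for a train, and $n^3$ for a train with a leaf attached to each node. Thus trees with the same size and the same ranks can need polynomially different orders.

The formula has a simple explanation. Moments of degree $k$ allow a state to overshoot its true range by $t$ with probability about $e^{-k\sqrt t}$. A node that selects the better of two coordinates can multiply this probability by a constant. After $j$ such nodes, an overshoot of $j^2/k^2$ becomes typical. Where two branches meet, the relaxation may correlate them, and their overshoots add up. Finally, no single node can contribute much more than $1/k$.

\paragraph{Contribution}
The main contribution is the two-sided estimate \eqref{eq:main}, for the tree versions of both hierarchies of \cite{BHK26}. The upper bound rests on a comparison lemma for pseudo-moments (Lemma~\ref{lem:compare}), which plays the role of a union bound. The lower bound holds even if every local pseudo-moment sequence comes from a true measure. As a consequence, every network of bounded rank can be re-bracketed and conditioned so that order about $\sqrt{n/\varepsilon}$ gives relative error $\varepsilon$, and no tree has a better worst case, up to logarithms.

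The closest quantitative result is that of Korda, Magron and R\'ios-Zertuche \cite{KMR}. They obtain polynomial rates for correlatively sparse hierarchies, with exponents that deteriorate with the clique size. For the dense hierarchy of a fixed Archimedean problem, the optimal worst-case rate $\log^4k/k^2$ is established in \cite{TB,ZG}, with constants depending on the constraint system. These results do not give the dependence on the network. The effect of a summation tree on the \emph{width} of a lifting is studied in \cite{Bal}, whereas our subject is the \emph{order}. For products of matrices, Parrilo and Jadbabaie \cite{PJ} control the error of SOS bounds through polynomials of high degree that turn a maximum into a sum, and Ahmadi and Jungers \cite{AJ} show that no fixed degree is exact. Our proofs use the same general idea as \cite{PJ}, with Chebyshev growth as in \cite{ZG}. We also borrow Taylor certificates of convexity \cite{HN}, fast decreasing polynomials \cite{IT}, the Jackson kernel \cite{LS}, moment matching for the absolute value \cite{Ber,LNS}, and tree balancing \cite{Brent}.

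\paragraph{Outline}
Section~\ref{sec:networks} describes the networks. Section~\ref{sec:hier} defines the hierarchies and states the two theorems. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bound. Section~\ref{sec:complexity} treats rebalancing and the role of conditioning.

\paragraph{Notation}
The root is $o$, and $\T_v$ is the subtree rooted at $v$. It has $\ell_v$ leaves. Sums and products over $c$ run over the children of the node under discussion. Depths count nodes, so $\dep(o)=1$. An antichain is a set of nodes none of which lies below another. We write $T_m$ for the Chebyshev polynomial of degree $m$, and $t_+=\max(t,0)$. The constant $C$ may change from line to line.

\section{Tree tensor network polynomials}\label{sec:networks}

Each node $v$ of $\T$ carries at most $q$ variables $x_v$, each ranging over $[-1,1]$, and a state $s_v\in\R^{r_v}$ with $0\le r_v\le r$ and $r_o=1$. The polynomial $p$ is computed from the leaves upwards by
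\begin{equation}\label{eq:model}
s_v=F_v(z_v),\qquad z_v=\bigl((s_c)_c,\,x_v\bigr),\qquad p(x)=s_o .
\end{equation}
Each $F_v$ is a polynomial map that is affine in each $s_c$ separately and has total degree at most $d$ in $x_v$. We call \eqref{eq:model} a \emph{network}. It includes the hierarchical tensor format \cite{HK}, and it becomes multilinear once a constant coordinate is appended to every state. On a path it is a tensor train. We assume that $p$ is not constant, and we write $p^*$ and $p_{\max}$ for its minimum and maximum on the box.

Let $K_v$ be the convex hull of the values of $s_v$. Different children depend on disjoint variables, so $F_v$ maps $\prod_cK_c$ into $K_v$ for every admissible $x_v$. As in \cite{BHK26}, each state other than the root comes with a redundant constraint $\|s_v\|\le R_v$, valid on $K_v$. The network is \emph{$\kappa$-conditioned} if each such $K_v$ contains a ball of radius $R_v/\kappa$.

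\begin{lemma}\label{lem:john}
Every network can be made $r$-conditioned by affine changes of the state coordinates and a choice of radii, without changing $\T$, $p$ or $d$ and without increasing the state dimensions.
\end{lemma}

\begin{proof}
Use coordinates on the affine hull of $K_v$ in which the smallest ellipsoid containing $K_v$ is the unit ball, and take $R_v=1$. By John's theorem \cite{John}, $K_v$ then contains a ball of radius $1/r$. Affine changes preserve the form of the maps $F_v$.
\end{proof}

\subsection{Examples}

Counting the paths through each node gives
\begin{equation}\label{eq:count}
W_v=\sum_{u\in\T_v}\ell_u,\qquad
\sum_{v}W_v=\sum_u\ell_u\dep(u)=\sum_{\text{leaves }u}\frac{\dep(u)(\dep(u)+1)}2 .
\end{equation}
Hence $n/k^2\le\Lambda_k(\T)\le\min\{n/k,\,I(\T)/k^2\}$ for all $k\ge1$, and $\Lambda_k(\T)\ge I(\T)/(2k^2)$ once $k\ge W_o$.

On a path, the $i$th node from the bottom has $W_v=i$. On a \emph{comb}, which is a path with a leaf attached to each node, the $i$th node of the path has $W_v$ of order $i^2$. Table~\ref{tab} lists the resulting values.

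\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Tree & $I(\T)$ & $\Lambda_k(\T)$ & Order for error $\varepsilon$\\
\midrule
Complete binary & $n$ & $n/k^2$ & $\sqrt{n/\varepsilon}$\\
Path (train) & $n^2$ & $\min\{n^2/k^2,\,n/k\}$ & $n/\sqrt\varepsilon$\\
Comb & $n^3$ & $\min\{n^3/k^2,\,n/k\}$ & $\min\{n^{3/2}/\sqrt\varepsilon,\,n/\varepsilon\}$\\
\bottomrule
\end{tabular}
\caption{Three trees, up to constants and logarithmic factors. The last column is the worst-case order given by \eqref{eq:main}, for $\varepsilon$ below an absolute constant.}\label{tab}
\end{table}

\section{State-lifting hierarchies on trees}\label{sec:hier}

\noindent\textbf{Push-forward hierarchy.}
At order $k$, each node has a linear functional $L_v$ on the polynomials in $z_v$ of degree at most $2k$. It satisfies $L_v(1)=1$, and it is nonnegative on the truncated quadratic module generated by the polynomials $1-x_{v,j}^2$ and $R_c^2-\|s_c\|^2$. These are the usual moment and localizing matrix constraints. For each child $c$ of $v$ we impose
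\[
L_v(s_c^\alpha)=L_c(F_c^\alpha)\qquad\text{whenever }|\alpha|\le2k\text{ and }\deg F_c^\alpha\le2k .
\]
The bound is $p_k=\inf L_o(F_o)\le p^*$. On a path this is the hierarchy $\mathrm{SL}_{\mathrm{push}}$ of \cite{BHK26}.

\medskip
\noindent\textbf{Chordal hierarchy.}
Here $L_v$ acts on polynomials in $(z_v,s_v)$ and vanishes on the truncated ideal generated by $s_v-F_v$. We impose the box constraints and the ball constraints of all non-root states in the clique. The functionals $L_v$ and $L_c$ agree on all polynomials in $s_c$ of degree at most $2k$.

In both hierarchies,
\begin{equation}\label{eq:couple}
L_v(f(s_c))=L_c(f(F_c))\qquad\text{if }\deg f\le 2k/(d+2).
\end{equation}
The upper bound uses only \eqref{eq:couple} and the positivity of $L_v$ in the variables $z_v$. In the next two theorems, $p_k$ is the value of either hierarchy.

\begin{theorem}\label{thm:upper}
For all $r,q,d,\kappa$ there are $C$ and $k_0$ such that, for every tree $\T$, every $\kappa$-conditioned network on $\T$ and every $k\ge k_0$,
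\[
\frac{p^*-p_k}{p_{\max}-p^*}\le C\min\{1,\,J^5\Lambda_k(\T)\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Every tree $\T$ with $n\ge2$ nodes carries a $3$-conditioned network with $r=2$ and $q=d=4$ such that, for every $k\ge3$,
\[
\frac{p^*-p_k}{p_{\max}-p^*}\ge C^{-1}\min\{1,\,J^{-6}\Lambda_k(\T)\}.
\]
This remains true if each $L_v$ must be integration against a probability measure satisfying the local constraints, and all state moments of degree at most $2k$ are matched.
\end{theorem}

\section{Convergence rate}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. Constants depend only on $r,q,d,\kappa$. We rescale so that all $R_v=1$ and $K_o=[-1,1]$, and we fix a feasible family $(L_v)$. We must bound $-L_o(F_o)-1$.

Call a polynomial \emph{tame} if its degree and coefficients are bounded by such constants. Each $F_v$ is tame. Indeed, it has degree at most $d+2$, and it is bounded by $1$ on a product of balls and intervals whose centers are bounded and whose radii are bounded below.

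The proof uses an integer $m\ge2$, and all polynomials and certificates in it have degree $O(m\log m)$. We take $m=\lfloor k/(C\log k)\rfloor$, with $C$ so large that positivity of $L_v$ and \eqref{eq:couple} apply to all of them.

\subsection{Certificates on a ball}

Let $\rho^2=q+2$, and let $z$ be either $z_v$ or its state part. Write $f\preceq f'$ if
\[
f'-f=\sigma_0+\sigma_1\,(\rho^2-\|z\|^2)\qquad\text{with }\sigma_0,\sigma_1\text{ SOS}.
\]
Since $\rho^2-\|z\|^2$ is a sum of generators and a nonnegative constant, this implies $L_v(f)\le L_v(f')$. There is only one generator, so polynomials $\succeq0$ can be multiplied. In each degree they form a closed cone, so they can also be integrated over a parameter. We use two more rules.

\begin{itemize}
\item[(P1)] An affine function that is nonnegative on the ball $\|z\|\le\rho$ is $\succeq0$. If $f$ is tame, then $\pm f\preceq C$. If $E$ is a matrix of tame polynomials and $y$ is a vector of polynomials, then $\pm y^\top Ey\preceq C\|y\|^2$.
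\item[(P2)] If $\alpha\preceq f\preceq\beta$ with certificates of bounded degree, and the univariate polynomial $\pi$ is nonnegative on $[\alpha,\beta]$, then $\pi(f)\succeq0$ in degree $O(1+\deg\pi)$.
\end{itemize}

Rule (P2) is the Markov--Luk\'acs theorem. The three claims of (P1) follow in turn from the identities below, where $e$ is a unit vector:
\begin{align*}
2\rho(\rho-e^\top z)&=(\rho^2-\|z\|^2)+\|z-\rho e\|^2,\\
2(\alpha\beta\mp fg)&=(\alpha-f)(\beta\pm g)+(\alpha+f)(\beta\mp g),\\
2C(y_i^2+y_j^2)+4fy_iy_j&=(C+f)(y_i+y_j)^2+(C-f)(y_i-y_j)^2 .
\end{align*}

We measure tails with the polynomial of degree $D=2m+2$
\[
\Phi(t)=1+\int_{-2}^t(t-y)\,T_m(1+y)^2\,dy .
\]
It is at least $1$ on $\R$, hence SOS. It increases on $[-2,\infty)$, it is at most $3$ on $[-2,0]$, and $\Phi''$ is a square.

\begin{lemma}\label{lem:Phi}
We have
\begin{align}
|\Phi^{(j)}(t)|&\le2^j\,T_D^{(j)}(1)\,\Phi(t) &&(|t|\le1,\ j\ge0),\label{eq:markov}\\
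\Phi(t')&\le32D^4e^{-2m(\sqrt t-\sqrt{t'})}\,\Phi(t) &&(0\le t'\le t\le1).\label{eq:growth}
\end{align}
\end{lemma}

\begin{proof}
On $[t-1,t]$ we have $0<\Phi\le\Phi(t)$, so \eqref{eq:markov} is V.~Markov's inequality on this interval \cite{Riv}. The case $j=2$ gives $T_m(1+t)^2\le\frac43D^4\Phi(t)$. From the definition, $\Phi(t')\le6T_m(1+t')^2$. Finally, $T_m(1+t)=\cosh(m\alpha(t))$, where $\alpha'(t)=(t^2+2t)^{-1/2}\ge1/(2\sqrt t)$ on $(0,1]$. Hence $T_m(1+t')\le2e^{-m(\sqrt t-\sqrt{t'})}T_m(1+t)$.
\end{proof}

The next lemma is a standard construction of fast decreasing polynomials; compare \cite{IT}.

\begin{lemma}\label{lem:needle}
For $\nu\ge4$ there is a polynomial $\phi$ of degree $O(\nu\log\nu)$ with $\phi(0)=1$ and $0\le\phi(t)\le\min\{1,e^{2-\nu\sqrt t}\}$ on $[0,1]$.
\end{lemma}

\begin{proof}
Define $\phi_j(\sin^2\theta)=\bigl(\sin(2^j\theta)/(2^j\sin\theta)\bigr)^2$. This polynomial has degree less than $2^j$, equals $1$ at $0$, and satisfies $0\le\phi_j(t)\le\min\{1,4^{-j}/t\}$ on $[0,1]$. Let $\phi$ be the product of the powers $\phi_j^{\lceil4\nu2^{-j}\rceil}$ for $2\le j\le\lceil\log_2\nu\rceil$. If $2^{1-j}\le\sqrt t\le2^{2-j}$ for one of these $j$, then the $j$th factor is at most $4^{-\nu\sqrt t}$. Otherwise $\nu\sqrt t\le2$.
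\end{proof}

\subsection{A comparison lemma}

For a true measure, a pointwise bound $f\le\max_if_i$ controls the tail of $f$ by the tails of the $f_i$. The following lemma gives such a bound for pseudo-moments, with a loss that is only polynomial in $m$.

\begin{lemma}\label{lem:compare}
Let $f$ be a tame polynomial in $z$, and let $\mathcal F$ be a compact family of tame polynomials. Suppose that $\pm f\preceq1$ and $\pm f'\preceq1$ for all $f'\in\mathcal F$, with certificates of bounded degree. If $f\le\max_{f'\in\mathcal F}f'$ at every point of the ball $\|z\|\le\rho$, then
\[
L_v(\Phi(f))\le m^C\max_{f'\in\mathcal F}L_v(\Phi(f')).
\]
\end{lemma}

\begin{proof}
We first find a certificate adapted to one point $\xi$ of the ball, and then average over $\xi$.

\textbf{Local certificate.} Put $w=C_1\|z-\xi\|^2$. For $g$ in the convex hull of $\mathcal F$ and $z^*$ in the ball, Taylor's formula writes $P=g-f+w$ as its tangent affine function at $z^*$ plus
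\[
(z-z^*)^\top\bigl(C_1\,\mathrm{Id}+E(z)\bigr)(z-z^*).
\]
The matrix $E$ is tame, with bounds independent of $C_1$. By (P1) we can fix $C_1\ge1$ so that this remainder is always $\succeq0$. In particular, $P$ is convex on the ball.

By hypothesis $\min_z\max_gP\ge0$. The minimax theorem gives a finite convex combination $g=\sum_i\pi_if_i$ of members of $\mathcal F$ for which $P\ge0$ on the ball. Take for $z^*$ a minimizer of $P$ on the ball. The tangent function at $z^*$ is then nonnegative on the ball, and so $P\succeq0$ in bounded degree.

\textbf{Applying $\Phi$.} We claim that
\begin{equation}\label{eq:chain}
\Phi(f)\preceq\Phi(g+w)\preceq T_D(1+2w)\,\Phi(g),\qquad \Phi(g)\preceq\sum_i\pi_i\Phi(f_i).
\end{equation}
The first difference is $P\int_0^1\Phi'(f+tP)\,dt$, and (P2) applies because $-1\preceq f+tP\preceq C$. For the second, expand $\Phi(g+w)=\sum_j\Phi^{(j)}(g)w^j/j!$ and use \eqref{eq:markov} with (P2). The third difference is the SOS polynomial
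\[
\sum_i\pi_i(f_i-g)^2\int_0^1(1-t)\,\Phi''\bigl(g+t(f_i-g)\bigr)\,dt .
\]

\textbf{Averaging.} Let $\tau_\xi=\|z-\xi\|^2/(4\rho^2)$. The parallelogram identity gives $0\preceq\tau_\xi\preceq1$. For $t\ge0$ we have $T_D(1+2t)\le e^{2D\sqrt t}$. Take $\phi$ from Lemma~\ref{lem:needle} with $\nu=4D\rho\sqrt{C_1}$. By (P2),
\[
\phi(\tau_\xi)\succeq0,\qquad\phi(\tau_\xi)\,T_D(1+2w)\preceq e^2 .
\]
Together with \eqref{eq:chain}, this gives $L_v(\phi(\tau_\xi)\Phi(f))\le e^2\max_{\mathcal F}L_v(\Phi(f'))$.

Let $\bar\phi$ be the average of $\phi(\tau_\xi)$ over $\xi$ in the ball. It is invariant under the orthogonal group, so it is a polynomial in $\|z\|^2$. By Markov's inequality, $\phi\ge\frac12$ on $[0,(2\deg\phi)^{-2}]$. Hence $\bar\phi\ge m^{-C}$ on the ball, and (P2) gives $\bar\phi\succeq m^{-C}$. Multiplying by $\Phi(f)$ and applying $L_v$ completes the proof.
\end{proof}

We also need to freeze the local variables. If $f$ is tame, then
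\begin{equation}\label{eq:freeze}
L_v(\Phi(f))\le m^C\max_{x^*}L_v\bigl(\Phi(f(\cdot,x^*))\bigr),
\end{equation}
where $x^*$ ranges over the box of $x_v$. To see this, write $\Phi(f)$ as a sum of squares $\psi^2$, and expand $\psi=\sum_\alpha\psi_\alpha(s)T_\alpha(x_v)$ in products of Chebyshev polynomials. There are at most $m^C$ terms. Each $1-T_\alpha^2$ belongs to the quadratic module of the box, by telescoping and because $(1-T_j(t)^2)/(1-t^2)$ is a square. Cauchy--Schwarz and orthogonality give
\[
L_v(\psi^2)\le m^C\sum_\alpha L_v(\psi_\alpha^2)\le2^qm^C\int L_v\bigl(\psi(\cdot,x^*)^2\bigr)\,d\sigma(x^*),
\]
where $\sigma$ is the product arcsine law. Summing over $\psi$ proves \eqref{eq:freeze}.

\subsection{Propagation through a subtree}

Let $\A_v$ be the set of affine functions $a$ with $|a|\le1$ on $K_v$. By conditioning, it is a compact family of tame functions. The function
\[
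N_v(s)=\max_{a\in\A_v}a(s)\ge1
\]
is Lipschitz, and it measures how far $s$ lies outside $K_v$. For $x_v$ in the box and arbitrary states,
\begin{equation}\label{eq:submult}
N_v(F_v(z_v))\le\prod_cN_c(s_c).
\end{equation}
Indeed, for two children, $B=a(F_v(\cdot,\cdot,x_v))$ is bi-affine and $|B|\le1$ on $K_{c}\times K_{c'}$. So $|B(s_c,\cdot)|\le N_c(s_c)$ on $K_{c'}$, and therefore $|B(s_c,s_{c'})|\le N_c(s_c)N_{c'}(s_{c'})$. The other cases are immediate.

By (P1), fix a constant $A\ge\rho$ such that every coordinate $y$ of $z_v$ or $F_v$ satisfies $\pm y\preceq A$. Fix an integer $M\ge A$ with $N_v^2\le M$ on $[-A,A]^{r_v}$ for all $v$. Define
\[
h(t)=h_0\Bigl(1-\bigl(1-\tfrac{t-1}M\bigr)^{M+1}\Bigr),\qquad H_v=h\circ N_v .
\]
We choose the constant $h_0>0$ so small that $|h|\le\frac12$ on $[-A,A]$, and that all the tame polynomials $h(a(F_v))$, $h(a(F_v(\cdot,x^*)))$ and $h(a(s_c))$ lie between $\pm\frac12$ in the order $\preceq$.

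The polynomial $h$ vanishes at $1$ and has positive derivative on $(-\infty,M]$. Thus $H_v=\max_{a\in\A_v}h\circ a$ wherever $N_v\le M$. On $[1,M]$, the logarithmic derivative of $th'(t)$ is $1/t-M/(M+1-t)\le0$. So $y\mapsto h(e^y)$ is concave on $[0,\log M]$, and hence subadditive. With \eqref{eq:submult} we obtain
\begin{equation}\label{eq:subadd}
N_v(F_v(z_v))\le M,\qquad H_v(F_v(z_v))\le\sum_cH_c(s_c),
\end{equation}
whenever $s_c\in[-A,A]^{r_c}$ and $x_v$ is in the box.

\begin{proposition}\label{prop:subtree}
For each node $u$ there is a number $\theta_u\le CJ^5k^{-2}\sum_{v\in\T_u}W_v$ with the following property. If $\theta_u\le\frac12$, then there is a univariate SOS polynomial $\Psi$ of degree $D$ such that
\[
y_+\le2\theta_u+\Psi(y)\quad(|y|\le\tfrac12),\qquad
L_u\bigl(\Psi(h(a(F_u)))\bigr)\le\frac{4\theta_u}{(2m+1)^r}\quad(a\in\A_u).
\]
\end{proposition}

\begin{proof}
In this proof, depths are measured in $\T_u$. Let $\lambda=C_3\log m\ge1$, with $C_3$ chosen below, and let $\eta=32D^4e^{-2\lambda}$. For $v\in\T_u$ put
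\[
\gamma_v=\frac1{J\dep(v)},\qquad\tau_v=\frac{2\lambda^2}{\gamma_vm^2}.
\]
Define scales and thresholds from the leaves upwards by
\[
\hat b_v=\sum_cb_c\quad(\hat b_v=1\text{ at a leaf}),\qquad b_v=(1+\gamma_v)\hat b_v,\qquad\theta_v=\sum_c\theta_c+\hat b_v\tau_v .
\]
Along any path the $\gamma_v$ sum to at most $(1+\log n)/J\le1$, so $1\le b_v\le e\ell_v$. By \eqref{eq:count},
\[
\theta_u\le\frac{2eJ\lambda^2}{m^2}\sum_{v\in\T_u}\ell_v\dep(v)=\frac{2eJ\lambda^2}{m^2}\sum_{v\in\T_u}W_v ,
\]
which is the stated bound.

Assume $\theta_u\le\frac12$. We show by induction that
\begin{equation}\label{eq:induct}
L_v\,\Phi\Bigl(\frac{h(a(F_v))-\theta_v}{b_v}\Bigr)\le4\qquad(v\in\T_u,\ a\in\A_v).
\end{equation}
Let $f=(h(a(F_v))-\sum_c\theta_c)/\hat b_v$, so that $\pm f\preceq1$. Fix $x^*$ in the box. If $v$ is a leaf, then $f(x^*)\le0$, and $\Phi(f(x^*))\le3$. Otherwise, \eqref{eq:subadd} shows that for $\|s\|\le\rho$,
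\[
f(s,x^*)\le\sum_c\frac{b_c}{\hat b_v}\cdot\frac{H_c(s_c)-\theta_c}{b_c}\le\max_c\max_{a'\in\A_c}\frac{h(a'(s_c))-\theta_c}{b_c}.
\]
Apply Lemma~\ref{lem:compare} in the state variables, and then use \eqref{eq:couple} and the induction hypothesis. In both cases, \eqref{eq:freeze} gives $L_v(\Phi(f))\le m^{C_2}$, where $C_2$ does not depend on $C_3$. Choose $C_3$ so that $\eta\le m^{-C_2}$ and $\eta\le m^{-2}(2m+1)^{-r}$.

The slightly larger scale and threshold now remove the loss $m^{C_2}$. For $|t|\le1$ and $t'=(t-\tau_v)/(1+\gamma_v)$, we claim that
\[
\Phi(t')\le3+\eta\,\Phi(t).
\]
If $t'\le0$, then $t'\ge-2$ and $\Phi(t')\le3$. If $t'>0$, then
\[
(\sqrt{t'}+\lambda/m)^2\le(1+\gamma_v)t'+(1+1/\gamma_v)\lambda^2/m^2\le t,
\]
and \eqref{eq:growth} applies. Substituting $t=f$ by (P2) proves \eqref{eq:induct}.

Finally, \eqref{eq:growth} with $t'=0$ gives $t_+\le\lambda^2/m^2+\eta\Phi(t)$ on $[-1,1]$. Take $\Psi(y)=b_u\eta\,\Phi((y-\theta_u)/b_u)$. Both claims follow, because $b_u\lambda^2/m^2\le\hat b_u\tau_u\le\theta_u$.
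\end{proof}

\subsection{The top of the tree}

Near the root, where $W_v>k$, it is better to pay about $1/k$ per node. We use the Jackson kernel $\K(t,\xi)$ of degree $m$ on $[-A,A]$, with the arcsine law $\sigma$; see \cite{LS}. It is a polynomial, and on this interval
\[
0\le\K\le2m+1,\qquad\int\K(t,\xi)\,d\sigma(\xi)=1,\qquad\int(t-\xi)^2\K(t,\xi)\,d\sigma(\xi)\le\frac C{m^2}.
\]
For vectors we use the product kernel and the product measure. By (P2), if $y$ is $z_v$ or $F_v$, then
\begin{equation}\label{eq:jackson}
0\preceq\K(y,\xi)\preceq(2m+1)^{\dim y},\qquad\int\|y-\xi\|^2\K(y,\xi)\,d\sigma(\xi)\preceq\frac C{m^2}.
\end{equation}
Hence $L_v(\K(F_v,\xi)\K(z_v,\zeta))$ is the density, with respect to $\sigma$, of a pair of random vectors $(\xi_v,\zeta_v)$. By \eqref{eq:couple}, the block of $\zeta_v$ that corresponds to $s_c$ has the same law as $\xi_c$. Put $E_v=\E H_v(\xi_v)$.

\begin{lemma}\label{lem:top}
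Every node satisfies $E_v\le\sum_cE_c+C/m$. If $\theta_u\le\frac12$ in Proposition~\ref{prop:subtree}, then $E_u\le6\theta_u+C/m$.
\end{lemma}

\begin{proof}
For fixed $\xi$ and $\zeta$, rule (P1) gives
\[
\|\xi-F_v(\zeta)\|^2\preceq2\|\xi-F_v(z_v)\|^2+C\|z_v-\zeta\|^2 .
\]
Multiply by the two kernels, apply $L_v$ and integrate. By \eqref{eq:jackson}, $\E\|\xi_v-F_v(\zeta_v)\|^2\le C/m^2$.

The polynomial $t\mapsto\int\operatorname{dist}(\zeta,[-1,1])^2\,\K(t,\zeta)\,d\sigma(\zeta)$ is at most $C/m^2$ on $[-1,1]$. The Markov--Luk\'acs theorem and the constraint $1-x_{v,j}^2\ge0$ show that its value under $L_v$, at $t=x_{v,j}$, is at most $C/m^2$. So projecting the $x$-part of $\zeta_v$ onto the box moves it by at most $C/m$ on average. The first claim now follows from \eqref{eq:subadd}, since $F_v$ is tame and $H_v$ is Lipschitz on $\{N_v\le M\}$.

For the second claim, fix $\xi$ and choose $a\in\A_u$ with $H_u(\xi)=h(a(\xi))$. The difference $\delta=h(a(\xi))-h(a(F_u))$ satisfies $\delta\preceq1/m+m\delta^2$ and, by (P1), $\delta^2\preceq C\|F_u-\xi\|^2$. With Proposition~\ref{prop:subtree} and (P2),
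\[
H_u(\xi)\preceq2\theta_u+\Psi(h(a(F_u)))+\frac1m+Cm\|F_u-\xi\|^2 .
\]
Multiply by $\K(F_u,\xi)$ and apply $L_u$. By \eqref{eq:jackson}, the term containing $\Psi$ is at most $4\theta_u$ for every $\xi$. Integrating over $\xi$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By (P1), $|L_o(F_o)|\le C$. So we may assume that $J^5\Lambda_k(\T)$ is smaller than any fixed constant.

Let $S=\{v:W_v>k\}$. This set contains the parent of each of its non-root nodes. Its complement is a disjoint union of subtrees $\T_u$, and
\[
k^2\Lambda_k(\T)=k|S|+\sum_u\sum_{v\in\T_u}W_v .
\]
In particular $\sum_u\theta_u\le CJ^5\Lambda_k(\T)\le\frac12$. Note also that $t-1\le Ch(t)_+$ on $[-A,A]$, and that $s\mapsto-s$ belongs to $\A_o$.

If $S$ is empty, then $u=o$ and $t-1\le C(2\theta_o+\Psi(h(t)))$ on $[-A,A]$. Substituting $t=-F_o$ by (P2) gives $-L_o(F_o)-1\le C\theta_o$.

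If $S$ is not empty, there are at most $2|S|$ subtrees $\T_u$. Lemma~\ref{lem:top} gives $E_o\le6\sum_u\theta_u+C|S|/m$. The kernel bounds and (P2) give $|L_o(F_o)-\E\xi_o|\le C/m$. Therefore
\[
-L_o(F_o)-1\le CE_o+\frac Cm\le C\sum_u\theta_u+\frac{CJ|S|}k\le CJ^5\Lambda_k(\T).\qedhere
\]
\end{proof}

\section{Lower bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. All constants are absolute, and now $D=2k$.

\subsection{The network and its potentials}

Give every node four variables, and set
\[
y_v=\frac{1-x_{v,1}}2+\frac{1+x_{v,1}}2\prod_c\Bigl(\frac{1+x_{v,2}}2\,s_{c,1}+\frac{1-x_{v,2}}2\,s_{c,2}\Bigr),
\]
where an empty product is $1$. The states are $s_v=(x_{v,3}y_v,\,x_{v,4}y_v)$ for $v\ne o$, and $s_o=x_{o,3}y_o$. Thus a node can select a coordinate of its children, multiply the selected values, or reset $y_v$ to $1$. We have $K_v=[-1,1]^2$ for $v\ne o$, and $p$ has range $[-1,1]$. With $R_v=3$, the network is $3$-conditioned.

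Let $Q=[-2,2]^2$, which lies in the ball of radius $3$. Let $Z_v$ be the compact set of those $z_v$ with all $s_c\in Q$, with $x_v\in[-1,1]^4$ and with $\|F_v(z_v)\|_\infty\le2$. Consider probability measures $\mu_v$ on $Z_v$ such that $F_c$ under $\mu_c$ and $s_c$ under $\mu_v$ have the same moments up to degree $D$. They are feasible for both hierarchies and for the stronger relaxation in the theorem. Let $1+\varepsilon_0$ be the largest value of $\int F_o\,d\mu_o$. Changing the sign of $x_{o,3}$ shows that $p_k\le p^*-\varepsilon_0$.

Fix $\varepsilon>\varepsilon_0$. By the minimax theorem,
\[
1+\varepsilon_0=\inf_V\sum_v\max_{Z_v}\Bigl(V_v(F_v)-\sum_cV_c(s_c)\Bigr),
\]
where $V_o(s)=s$ and the other $V_v$ range over polynomials of degree at most $D$. After adding constants to the $V_v$, from the leaves upwards, we obtain potentials with
\begin{equation}\label{eq:potential}
V_v(F_v(z_v))\le\sum_cV_c(s_c)\quad\text{on }Z_v,\qquad V_o(s)=s-1-\varepsilon .
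\end{equation}
Put $\varepsilon_o=\varepsilon$ and $\varepsilon_v=-\min_QV_v$ for $v\ne o$. For $0\le t\le1$ put
\[
U_v(t)=\max\{V_v(s):\|s\|_\infty\le1+t\}.
\]
In particular, $U_o(t)=t-\varepsilon$.

\begin{lemma}\label{lem:rules}
We have $-\varepsilon_v\le U_v(0)\le0$ for every $v$, and the following hold.
\begin{itemize}
\item[(a)] If $\mathcal B\subset\T_v$ is an antichain, then $\sum_{b\in\mathcal B}\varepsilon_b\le\varepsilon_v$. If moreover $t_b\ge0$ and $\sum_bt_b\le1$, then $U_v(\sum_bt_b)\le\sum_bU_b(t_b)$.
\item[(b)] If $c$ is a child of $v$ and $s\in Q$, then $U_v\bigl((\max(s_1,s_2)-1)_+\bigr)\le V_c(s)$.
\item[(c)] If $1\le\ell\le\ell_v$ and $v\ne o$, then $U_v(t)\le\varepsilon_v\exp(D\sqrt{2t/\ell})$.
\end{itemize}
\end{lemma}

\begin{proof}
A reset produces every output of norm $\|s_v\|_\infty\le1$ from any inputs in $Q$. So \eqref{eq:potential} gives $-\varepsilon_v\le U_v(0)\le-\sum_c\varepsilon_c$. By induction from the leaves, $\varepsilon_v\ge\sum_c\varepsilon_c\ge0$ and $U_v(0)\le0$.

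The inputs $s_c=(1+t_c,1+t_c)$ produce $y_v=\prod_c(1+t_c)$, and hence every output of norm at most $1+\sum_ct_c$. So $U_v(\sum_ct_c)\le\sum_cU_c(t_c)$. Iterating these inequalities, with $t=0$ on the unused branches, proves (a).

For (b), give the other child, if there is one, the state $(1,1)$, where its potential is at most $0$. Then select the larger coordinate of $s$, or reset if that coordinate is at most $1$.

For a leaf $b$ we have $|V_b|\le\varepsilon_b$ on $[-1,1]^2$. Chebyshev's extrapolation inequality on lines through the origin gives $U_b(t)\le\varepsilon_bT_D(1+t)\le\varepsilon_be^{D\sqrt{2t}}$. Apply (a) to $\ell$ leaves with $t_b=t/\ell$ to obtain (c).
\end{proof}

\subsection{The gain along a path}

Rule (b) forces $V_c$ to lie above a function with a corner, which a polynomial cannot follow exactly. We will show that this costs a fixed shift at each node of a path. Since the potentials may be exponentially large far from the corner, we need a local analytic bound.

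\begin{lemma}\label{lem:disk}
Let $P$ be a polynomial of degree at most $D$, and let $\beta\ge2D$. If $|P(\xi)|\le e^{\beta|\xi|}$ on $[-\frac12,\frac12]$, then $|P|\le C$ on the complex disk $|\xi|\le1/(\beta\log2D)$.
\end{lemma}

\begin{proof}
Let $\tilde P(u)=P(Du/\beta)$. Then $|\tilde P(u)|\le e^{D|u|}$ on $[-1,1]$, and Chebyshev's inequality gives $|\tilde P(u)|\le(2e|u|)^D$ for real $|u|\ge1$. So $|\tilde P(u)|\le(1+|u|)^{3D}$ on $\R$. For $0<|y|\le1$, Poisson's inequality gives
\[
\log|\tilde P(x+iy)|\le\frac{3D}\pi\int_\R\frac{\log(1+|x+yt|)}{1+t^2}\,dt\le CD\bigl(|x|+|y|\log(e/|y|)\bigr).
\]
This is bounded when $|x+iy|\le1/(D\log2D)$.
\end{proof}

Bernstein \cite{Ber} proved that polynomials of degree $J$ approximate $|t|$ on $[-1,1]$ with error at least a constant times $1/J$. By duality, as in \cite{LNS}, there is a constant $c_0>0$ with the following property. For every $\omega>0$ there are random variables $X^+,X^-$ in $[-\omega,\omega]$ with the same moments up to degree $J$ and with
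\begin{equation}\label{eq:pair}
\E|X^+|-\E|X^-|\ge c_0\,\omega/J .
\end{equation}

\begin{proposition}\label{prop:path}
Let $v_0,\dots,v_N$ be non-root nodes, each the parent of the previous one, with $N\ge0$ and $1\le\ell\le\ell_{v_0}$. Then $U_{v_N}(\delta)\le24\,\varepsilon_{v_N}$ for some $\delta\in[0,1]$ with
\[
\delta\ge C^{-1}\min\Bigl\{1,\ \frac{N+1}{J^4k},\ \frac{\ell(N+1)^2}{J^4k^2}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Put $\mu=D\sqrt{2/\ell}$ and $\varepsilon_*=\varepsilon_{v_N}$. If $N=0$, take $\delta=\min\{1,\mu^{-2}\}$ in Lemma~\ref{lem:rules}(c). Assume now that $N\ge1$.

\textbf{Parameters.} We fix first a small constant $c_1>0$ and then a large constant $C_1$, and we set
\[
\beta=C_1\max\Bigl\{kJ,\ \frac N{J^2},\ \frac{\mu^2J^2}N\Bigr\},\qquad\omega=\frac{c_1}{\beta J},\qquad\Delta=\frac{c_0\,\omega}{2J},\qquad t_i=i\Delta-\frac{\mu^2}{4\beta^2}.
\]
For $C_1$ large we have $\beta\ge2D$, $\beta\ge4(\mu+\log2n)$, $\omega\le\frac12$, and
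\begin{equation}\label{eq:tN}
N\Delta/2\le t_N\le N\Delta\le\tfrac14 .
\end{equation}

Let $G_i=\varepsilon_*+U_{v_i}$ on $[0,1]$, and extend it to $\R$ by its values at the endpoints. This function is continuous, nonnegative and nondecreasing. By Lemma~\ref{lem:rules}, it is at most $2\varepsilon_*e^{\mu}$ and at most $2\varepsilon_*e^{\mu\sqrt{t_+}}$. For a function $G$, write
\[
\bar G(t)=\int_\R G(t+u)\,\beta e^{-2\beta|u|}\,du .
\]
Then $G_i\le2\bar G_i$. The weight $w(t)=1+e^{\beta t}$ satisfies $w(t+u)\le w(t)e^{\beta|u|}$, so $\bar w\le2w$. We prove by induction that
\begin{equation}\label{eq:front}
\bar G_i(t)\le(4+2i/n)\,\varepsilon_*\,w(t-t_i)\qquad(t\in\R).
\end{equation}
The case $i=0$ holds because $\mu\sqrt t\le\beta(t-t_0)$ for $t\ge0$. Note that \eqref{eq:front} implies $G_i(t)\le12\,\varepsilon_*w(t-t_i)$.

\textbf{One node.} Assume \eqref{eq:front} for some $i<N$. We claim that for every real $t$,
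\begin{equation}\label{eq:step}
\E\,G_{i+1}(t+|X^+|)\le\E\,G_i(t+|X^-|)+\frac{\varepsilon_*}n\,w(t-t_i).
\end{equation}
For $t\le-\omega$, this follows from $U_{v_{i+1}}(0)\le U_{v_i}(0)$, which is part of Lemma~\ref{lem:rules}(a). For $t\ge\frac12$, the left side is at most $2\varepsilon_*e^\mu\le\varepsilon_*e^{\beta/4}/n$, and $t-t_i\ge\frac14$.

For $-\omega\le t\le\frac12$, consider $P(\xi)=\varepsilon_*+V_{v_i}(1+t+\xi,\,1+t-\xi)$. When $|\xi|\le\frac12$, the argument lies in $Q$ and has nonnegative coordinates. Lemma~\ref{lem:rules}(b) and the definition of $U_{v_i}$ give
\[
0\le G_{i+1}(t+|\xi|)\le P(\xi)\le G_i(t+|\xi|)\le12\,\varepsilon_*w(t-t_i)\,e^{\beta|\xi|}.
\]
Since $\log2D\le2J$, Lemma~\ref{lem:disk} bounds $|P|$ by $C\varepsilon_*w(t-t_i)$ on the disk of radius $1/(2\beta J)$. On $[-\omega,\omega]$, the polynomial $P$ therefore differs from its Taylor polynomial of degree $J$ by at most $C(2c_1)^{J+1}\varepsilon_*w(t-t_i)$. For $c_1$ small this is at most $\varepsilon_*w(t-t_i)/(2n)$, as $2^J\ge n$. The Taylor polynomial has the same mean at $X^+$ and at $X^-$, and \eqref{eq:step} follows.

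\textbf{From averages to a shift.} We have $\bar G_i'(t)=\int\beta e^{-2\beta|t-u|}\,dG_i(u)$ with $dG_i\ge0$. So on an interval of length $2\omega$, this derivative varies by a factor at most $\vartheta=e^{4\beta\omega}=e^{4c_1/J}\le2$. Consequently, for a random variable $Y\in[0,\omega]$,
\[
\bar G_i(t+\E Y/\vartheta)\le\E\,\bar G_i(t+Y)\le\bar G_i(t+\vartheta\,\E Y),
\]
and the same holds for $\bar G_{i+1}$. Let $y_+=\E|X^+|/\vartheta$ and $y_-=\vartheta\,\E|X^-|$. Smoothing \eqref{eq:step} gives
\[
\bar G_{i+1}(t+y_+)\le\bar G_i(t+y_-)+\frac{2\varepsilon_*}n\,w(t-t_i)\le\Bigl(4+\frac{2(i+1)}n\Bigr)\varepsilon_*\,w(t+y_--t_i).
\]
By \eqref{eq:pair}, $y_+-y_-\ge(c_0-12c_1)\,\omega/J\ge\Delta$ when $c_1\le c_0/24$. Since $w$ is increasing, this proves \eqref{eq:front} for $i+1$.

Finally take $\delta=t_N$. Then $U_{v_N}(\delta)\le G_N(t_N)\le24\,\varepsilon_*$. By \eqref{eq:tN}, $\delta\ge c_0c_1N/(4\beta J^2)$, and the definition of $\beta$ gives the stated bound.
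\end{proof}

\subsection{Adding the paths}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Give each non-root node $v$ the level $\lfloor\log_2\ell_v\rfloor$. There are at most $J$ levels. A node has at most one child of its own level. So the nodes of level $j$ form disjoint paths, which we call strands, and the top nodes of these strands form an antichain. For a strand $P$ of level $j$ with $|P|$ nodes, put
\[
\ell_P=2^j,\qquad g_P=|P|\min(k,\ \ell_P|P|).
\]
Write $P'\le P$ if $P'$ lies in the subtree of the top node of $P$.

For $v\in P$, formula \eqref{eq:count} gives $W_v\le2\sum_{P'\le P}\ell_{P'}|P'|$. Within each level, the numbers $\ell_{P'}$ with $P'\le P$ sum to at most $2\ell_P$. Hence the strands with $|P'|\le|P|$ contribute at most $4J\ell_P|P|$ to this bound. For each other strand, $|P|\min(k,\ell_{P'}|P'|)\le g_{P'}$. Therefore
\[
\sum_{v\in P}\min(k,W_v)\le4Jg_P+2\sum_{P'\le P}g_{P'} .
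\]
Each strand lies below at most one strand of each level. Summing over $P$ gives $\sum_{v\ne o}\min(k,W_v)\le6J\sum_Pg_P$. Since $W_o\le2\sum_cW_c$, including the root multiplies this bound by at most three. So the strands of some level $j$ satisfy
\[
\sum_{P\text{ of level }j}g_P\ge\frac{k^2\Lambda_k(\T)}{18J^2}.
\]

Apply Proposition~\ref{prop:path} to each of these strands. At its top node $b$ we obtain $U_b(\delta_b)\le24\,\varepsilon_b$ with $\delta_b\ge C^{-1}\min\{1,g_P/(J^4k^2)\}$. Choose $t_b\in[0,\delta_b]$ with $\sum_bt_b=\delta:=\min\{1,\sum_b\delta_b\}$. By Lemma~\ref{lem:rules}(a),
\[
\delta-\varepsilon=U_o(\delta)\le24\sum_b\varepsilon_b\le24\,\varepsilon .
\]
Thus $\varepsilon\ge\delta/25\ge C^{-1}\min\{1,J^{-6}\Lambda_k(\T)\}$. Letting $\varepsilon$ decrease to $\varepsilon_0$ completes the proof.
\end{proof}

\section{Complexity}\label{sec:complexity}

Throughout this section $r,q,d,\kappa$ are fixed.

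\medskip
\noindent\textbf{SDP size.}
The push-forward relaxation has $O(n)$ blocks of size at most $\binom{2r+q+k}k$. Since $\Lambda_k(\T)\le n/k$, order $n/\varepsilon$ times a polylogarithmic factor gives relative error $\varepsilon$ for every $\kappa$-conditioned network. The SDP then has size polynomial in $n$ and $1/\varepsilon$. On the other hand, $\Lambda_k(\T)\ge n/k^2$. So on no family of growing trees does a fixed order give arbitrarily small worst-case error.

\medskip
\noindent\textbf{Choice of the tree.}
A polynomial can be evaluated along different trees. For example, the matrix product in a tensor train can be bracketed as a balanced tree. The balancing argument of \cite{Brent} applies to every network.

\begin{corollary}\label{cor:balance}
Let $p$ be given by a network with $n\ge2$ nodes on any tree, with no assumption on conditioning. Then $p$ is also given by a network with at most $2n$ nodes, height $O(\log n)$, and state dimensions and conditioning at most $r(r+1)$. For the new network and $k\ge k_0$,
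\[
\frac{p^*-p_k}{p_{\max}-p^*}\le C\,\frac{nJ^7}{k^2},
\]
where $C$ and $k_0$ depend only on $r,q,d$. Conversely, on every tree with $n\ge2$ nodes, the network of Theorem~\ref{thm:lower} has relative error at least $C^{-1}\min\{1,n/(J^6k^2)\}$.
\end{corollary}

\begin{proof}
A \emph{piece} is either a subtree $\T_u$, whose value is $s_u$, or a set $\T_u\setminus\T_w$ with $w$ below $u$, whose value is the affine map $s_w\mapsto s_u$. A value has at most $r(r+1)$ coordinates.

Split a subtree at a centroid $v$. This leaves at most three pieces, each with at most half of the nodes. Split a piece of the second kind at a node $v\ne w$ on the path from $u$ to $w$, chosen so that the parts above and below $v$ each have at most half of the nodes. The third part, if there is one, is a subtree. Two successive splits thus halve the size.

In both cases, the value of the piece is computed by at most two new nodes. The first substitutes the values of the lower parts into $F_v$. The second applies the affine map of the upper part. Both are affine in each argument, and only the first involves $x_v$. This gives the stated size and height. Now apply Lemma~\ref{lem:john} and Theorem~\ref{thm:upper}, noting that the new tree has moment of inertia $O(n\log^2n)$. The last claim is Theorem~\ref{thm:lower} with $\Lambda_k(\T)\ge n/k^2$.
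\end{proof}

Rebalancing lowers the worst-case order of a tensor train from about $n/\sqrt\varepsilon$ to about $\sqrt{n/\varepsilon}$. It also enlarges the cliques, so it need not produce a smaller SDP.

\begin{remark}
Conditioning cannot be dropped from Theorem~\ref{thm:upper}. Let $-p$ be the product of one variable per leaf, computed with scalar states, and let all radii be $R^{\ell_o}$ with $R\ge1$. For $\eta>0$ small and depending only on $k$, the functional $f\mapsto\frac12\int_{-1}^1f-\eta R^{-2k}f(R)$ is nonnegative on the polynomials of degree at most $2k$ that are nonnegative on $[-1,1]$. So the uniform law shares its moments up to degree $2k$ with a law that has mass $\eta R^{-2k}$ at $R$ and is otherwise carried by $[-1,1]$. Let every leaf use the uniform law, and let the rest of the tree see one common sample of the second law in place of all leaf states. This gives $p_k\le1-\eta R^{\ell_o-2k}$. If $2k<\ell_o$, the error is unbounded as $R\to\infty$.
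\end{remark}

\begin{remark}
Lemma~\ref{lem:john} is an existence statement, but suitable coordinates can be found from the leaves upwards with the hierarchy itself. Suppose that the states strictly below $v$ are conditioned and that the bound of Theorem~\ref{thm:upper} is at most $\frac12$. The vectors $L_v(F_v)$ allowed by the relaxation on $\T_v$ form a convex set $\tilde K\supset K_v$, described by an SDP. Apply the theorem to the linear functions of $s_v$. In every direction, the width of $\tilde K$ is at most twice that of $K_v$. Putting $\tilde K$ in John position therefore conditions $K_v$, with a constant that depends only on $r$. We do not analyze the bit complexity of this procedure.
\end{remark}

\section{Conclusion and perspectives}

For well-conditioned tree tensor networks with bounded local data, the ranks govern the number of variables in each block, and the shape of the tree governs the worst-case order. The second dependence is given by $\Lambda_k(\T)$ up to logarithms, and at high order it reduces to the moment of inertia of the tree.

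The logarithmic gap in \eqref{eq:main} remains open, and we have not tracked how the constants depend on the ranks. The lower bound uses four variables per node, and we do not know whether it holds on every tree with a single one. For maps that are nonlinear in the states, inequality \eqref{eq:submult} can fail. Lemma~\ref{lem:compare} does not use multilinearity, however, and it may help to identify the nonlinear compositions that obey the same law.

\begin{thebibliography}{99}
\small
\bibitem{AJ} A.~A. Ahmadi and R.~M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. arXiv:1504.03761, 2015.
\bibitem{Bal} L. Balada Gaggioli. Restoring sparsity in polynomial optimization. arXiv:2612.18189, 2026.
\bibitem{BHK25} L. Balada Gaggioli, D. Henrion and M. Korda. Global optimization of low-rank polynomials. arXiv:2512.08394, 2025.
\bibitem{BHK26} L. Balada Gaggioli, D. Henrion and M. Korda. Composition and tensor train structure in polynomial optimization. arXiv:2604.17563, 2026.
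\bibitem{Ber} S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es. \emph{Acta Math.} 37, 1914.
\bibitem{Brent} R.~P. Brent. The parallel evaluation of general arithmetic expressions. \emph{J. ACM} 21, 1974.
\bibitem{HK} W. Hackbusch and S. K\"uhn. A new scheme for the tensor representation. \emph{J. Fourier Anal. Appl.} 15, 2009.
\bibitem{HN} J.~W. Helton and J. Nie. Semidefinite representation of convex sets. \emph{Math. Program.} 122, 2010.
\bibitem{IT} K.~G. Ivanov and V. Totik. Fast decreasing polynomials. \emph{Constr. Approx.} 6, 1990.
\bibitem{John} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}, Interscience, 1948.
\bibitem{KMR} M. Korda, V. Magron and R. R\'ios-Zertuche. Convergence rates for sums-of-squares hierarchies with correlative sparsity. arXiv:2303.14824, 2023.
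\bibitem{Las01} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11, 2001.
\bibitem{Las06} J.~B. Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity. \emph{SIAM J. Optim.} 17, 2006.
\bibitem{LS} M. Laurent and L. Slot. An effective version of Schm\"udgen's Positivstellensatz for the hypercube. \emph{Optim. Lett.} 17, 2023.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{Ose} I.~V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33, 2011.
\bibitem{PJ} P.~A. Parrilo and A. Jadbabaie. Approximation of the joint spectral radius using sum of squares. \emph{Linear Algebra Appl.} 428, 2008.
\bibitem{Riv} T.~J. Rivlin. \emph{Chebyshev Polynomials}. Second edition, Wiley, 1990.
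\bibitem{TB} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.~F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
\bibitem{Waki} H. Waki, S. Kim, M. Kojima and M. Muramatsu. Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity. \emph{SIAM J. Optim.} 17, 2006.
\bibitem{ZG} Y. Zhao and T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.
\end{thebibliography}

\end{document}
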